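# How Many Segments Can Be Aggregated Over the Air? The Optimal Latency–Accuracy Exponent in Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Segmented over-the-air aggregation shortens the uplink of a federated learning round by a factor $S$, the number of segments sent at once. We determine what this must cost in accuracy, over all linear and nonlinear codes and all block lengths. Consider $K$ single-antenna devices at a fixed SNR and a server with $N$ antennas. The minimax aggregation error is of order $1/K$ for $S\le N$. It is at least $K^{-N/S-o(1)}$ for $N<S\le 2N$, and at least $K^{-N/(2(S-N))-o(1)}$ for $S\ge2N$. A scheme that carries extra segments in the fractional part of an analog signal attains these exponents when the channels form $N$ spatial clusters, which includes every channel with $N=1$. For every channel law, including Rayleigh fading, $S=N$ is the exact limit of the $1/K$ rate, although the cut-set bound would allow $2N$. The converse rests on a dimension-free entropy inequality that bounds a sum of arbitrarily dependent signals in terms of a sum of independent copies.

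## I. Introduction

In over-the-air (OTA) federated learning (FL), the multiple-access channel adds the local updates of the devices [1], [2]. The uplink latency is then independent of the number of devices $K$, but a model with $D$ parameters still takes $D/2$ complex channel uses.

Zhang, Dong, Liang, Afana and Ahmed [3] proposed SegOTA to reduce this latency. The model is cut into $S$ segments, different device groups send different segments at the same time, and an $N$-antenna base station (BS) separates them by beamforming. They optimize the grouping and beamformers, and study the effect of $S$ by simulation. This leaves open how large $S$ can be, and how much accuracy must be lost as $S$ grows.

Existing limits do not answer this question. Gastpar [4] proved that uncoded transmission is optimal for a Gaussian sensor network with one channel use per parameter. Lee, Barnes and Özgür [5], the closest work in formulation, obtained minimax error of order $1/K$ for Gaussian and Bernoulli means when $S\le N=1$. They note that their analog scheme has constant error with fewer channel uses, whereas their lower bound remains below order $1/K$ for every fixed $S$. Degrees-of-freedom results [6] concern a fixed number of devices at high SNR. Compression methods such as [7] sparsify the updates. Lattice codes compute sums reliably [8], [9], but the general converse available is the cut-set bound, which credits the devices with the full coherent power gain $K^2$.

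We show that this gain cannot be converted into additional segments. At a fixed SNR, the best possible error is $K^{-\gamma+o(1)}$ with

$$
\gamma=\begin{cases}1, & S\le N,\\ N/S, & N\le S\le 2N,\\ N/\big(2(S-N)\big), & S\ge 2N.\end{cases}\tag{1}
$$

The cut-set bound gives only $\gamma\le 2N/S$. Our contributions are the following.

- We prove that no scheme has a larger exponent than (1), on any channel, even with identically distributed local updates. The bound is uniform in $D$, so it applies to models with far more parameters than devices. It also covers SNRs that grow with $K$.
- We construct a scheme that attains (1) on channels with $N$ spatial clusters. On every other channel it is optimal for $S\le N$, and its exponent is within a factor $N$ of the converse for $S>N$. We do not close this last gap.
- We prove the entropy inequality behind the converse (Lemma 2). It says that signals able to convey information by coherent combining must, when drawn independently, create a matching amount of entropy at the receiver.

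## II. Wireless FL System Model

We consider the uplink of one communication round. Device $k\in\{1,\dots,K\}$ holds a local update $x_k\in[-1,1]^D$, for example a clipped stochastic gradient. The updates are independent, with arbitrary unknown distributions. The BS estimates the global update
$$\mu=\frac1K\sum_{k}\mathbb E x_k .$$
Point masses are allowed, so the task includes averaging $K$ arbitrary vectors.

The channel of device $k$ is $h_k\in\mathbb C^N$. Over $n$ channel uses the BS receives
$$y_l=\sum_k h_ku_{k,l}+z_l,\qquad l=1,\dots,n,$$
where the $z_l\sim\mathcal{CN}(0,I)$ are independent. The latency is reduced by the factor $D/(2n)$, which is the number of segments $S$ in SegOTA.

**Assumption 1.** The channels are i.i.d. and independent of the updates. Moreover, $\mathbb E\|h\|^2\le N$ and $\mathbb E[hh^{\mathsf H}]$ is nonsingular.

We say that the channel law *has $B$ clusters* if $\mathbb C^N=\mathcal H_1\oplus\dots\oplus\mathcal H_B$ for nonzero subspaces $\mathcal H_i$, and $h\in\bigcup_i\mathcal H_i$ almost surely. Every law has one cluster. The case $B=N$ means that each channel is an arbitrarily faded multiple of one of $N$ linearly independent signatures. This is the ideal case for the correlation-based grouping in [3].

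Let $\omega$ consist of all channels and an independent random seed, and let it be known to all nodes. A *scheme* consists of measurable encoders $u_k(x_k,\omega)\in\mathbb C^n$ and a measurable decoder $\hat\mu(y_1,\dots,y_n,\omega)$. For every input and channel realization, the average of $\|u_k\|^2$ over the seed is at most $nP$. We assume $P\ge1$ and denote the total power by
$$\mathcal E=KP .$$
There is no feedback within the round. The *error* of a scheme is
$$\delta=\sup\ \frac1D\,\mathbb E\|\hat\mu-\mu\|^2,$$
where the supremum is over the distributions of the updates. Let $\delta^\star$ be its infimum over all schemes.

Logarithms are natural, and $h(\cdot)$ is differential entropy. The positive constants $c,C$ may change from line to line. They never depend on $K$, $P$, $n$ or $D$. In Sections IV-A and IV-B and Appendix B they are absolute.

## III. Uplink Segmented Aggregation with Modulo Superposition

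The scheme sends $N$ segments in analog form and places the others in the fractional part of the same signal. It uses dithered modulo precoding [10], decoding of integer sums [8], and randomized rounding [11]. For $S>N$, define
$$\gamma_B(S)=\min\Big\{\frac{B}{S-N+B},\ \frac{B}{2(S-N)}\Big\}.$$

A sum of $K_0$ rounded updates fluctuates by order $\sqrt{K_0}$, so it need not be decoded more accurately than that. The following code takes advantage of this.

**Lemma 1 (A code for approximate sums).** Fix integers $0\le d_0<p$ and $d_1\ge0$. There are $c,C>0$, depending only on them, with the following property. If $K_0\ge1$, $t>0$ and $K_0^{d_0/2+d_1}t^p\le c$, then some $G\in\mathbb R^{p\times(d_0+d_1)}$ satisfies, for all integer vectors $v$,
$$\|v\|_\infty\le4K_0\ \text{ and }\ \operatorname{dist}_\infty(Gv,\mathbb Z^p)\le2t\quad\Longrightarrow\quad\|v\|_\infty\le C\sqrt{K_0}.$$

*Proof:* See Appendix A. ∎

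**Proposition 1.** Suppose that the channel law has $B$ clusters and that $D\le2Sn$. If $S\le N$, then $\delta^\star\le C/K$. If $S>N$ and $\epsilon>0$, then for all $n\ge n_0$,
$$\delta^\star\le C\big(K^{-1}+\mathcal E^{-\gamma_B(S)+\epsilon}\big).$$
Here $C$ and $n_0$ depend only on $S$, $\epsilon$ and the channel law.

*Proof:*

*1) Beamformers.* Choose $w_i$ orthogonal to every $\mathcal H_j$ with $j\ne i$, such that $w_i^{\mathsf H}h\neq0$ almost surely on $\{h\in\mathcal H_i\setminus\{0\}\}$. By Fubini's theorem, almost every vector orthogonal to these subspaces will do.

Call $h\in\mathcal H_i$ *usable* if $\|h\|\le c_0$ and $|w_i^{\mathsf H}h|\ge1/c_0$. Put $g=h/(w_i^{\mathsf H}h)$ for usable $h$, and $g=0$ otherwise. For a large enough constant $c_0$, the matrix $\Omega=\mathbb E[gg^{\mathsf H}]$ is nonsingular, and each $\pi_i=\Pr(h\in\mathcal H_i\text{ and is usable})$ is positive.

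*2) Transmission.* Fix an even $p$ and let $d=d_0+d_1$. A block of $p/2$ channel uses carries $Np+Bd$ parameters. The first $Np$ are arranged as vectors $s_{k,l}\in\mathbb C^N$, $l\le p/2$. The others form $B$ extra segments of length $d$. We identify $\mathbb C^{p/2}$ with $\mathbb R^p$.

The seed schedules each device independently with probability $K_0/K$, where $1\le K_0\le K$. A scheduled device with a usable channel is *active*, and the others are silent. An active device in cluster $i$ rounds its $i$th extra segment without bias to $q_k\in\{\pm1\}^d$. With a dither $r_k$ uniform on $[0,1)^p$, it computes
$$a_{k,l}=g_k^{\mathsf H}\Omega^{-1}s_{k,l},\qquad e_k=(Gq_k+r_k-a_k)\bmod1\ \in[-\tfrac12,\tfrac12)^p,$$
and transmits
$$u_k=\frac{\alpha\,(a_k+e_k)}{w_i^{\mathsf H}h_k},\qquad\alpha^2=\frac{c\,\mathcal E}{K_0}.$$
Since $a_k+e_k$ is bounded, the power constraint holds for small $c$.

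*3) Analog segments.* The dither makes $e_k$ uniform, centered and independent of $(x_k,h_k)$. Hence
$$\frac{y_l}{\alpha K_0}=\frac1{K_0}\sum_{k\text{ active}}g_k(a_{k,l}+e_{k,l})+\frac{z_l}{\alpha K_0}$$
has mean $K^{-1}\sum_k\mathbb Es_{k,l}$. The contributions of the devices are independent and bounded, and each is nonzero with probability at most $K_0/K$. The variance is therefore at most $C/K_0$.

*4) Extra segments.* Let $Q_i$ be the sum of $q_k$ over the active devices of cluster $i$. Then $Q_i/(K_0\pi_i)$ is unbiased for the $i$th extra segment of $\mu$, with variance at most $C/K_0$. After subtracting the known dithers from $(w_i^{\mathsf H}y_l/\alpha)_l$, the BS has $GQ_i$ plus Gaussian noise, modulo 1.

We may assume that $\mathcal E$ exceeds a constant, since otherwise $\hat\mu=0$ suffices. Let $t=C\sqrt{K_0\log\mathcal E/\mathcal E}$. With probability at least $1-C/K_0$, at most $2K_0$ devices are scheduled and every noise coordinate is at most $t$ in magnitude. This follows from Chebyshev's inequality and the Gaussian tail bound.

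The BS selects an integer vector $\hat Q_i$ with $\|\hat Q_i\|_\infty\le2K_0$ such that $G\hat Q_i$ is within $t$ of its observation modulo 1, or zero if there is none. On the above event, Lemma 1 gives $\|\hat Q_i-Q_i\|_\infty\le C\sqrt{K_0}$. The estimate $\hat Q_i/(K_0\pi_i)$ is always bounded, so its mean-squared error is at most $C/K_0$.

*5) Parameters.* The hypothesis of Lemma 1 holds for
$$K_0=\min\big\{K,\ c\,(\mathcal E/\log\mathcal E)^{p/(p+d_0+2d_1)}\big\}.$$
Take $d=\lfloor p(S-N)/B\rfloor+1$ and $d_0=\min\{d,p-1\}$. The exponent of $\mathcal E$ tends to $\gamma_B(S)$ as $p\to\infty$, so we fix a large $p$. Since $Np+Bd>Sp$, whole blocks carry all $D$ parameters once $n\ge n_0$. For $S\le N$, take $p=2$, $K_0=K$ and $e_k=0$, with no extra segments. ∎

## IV. Optimality Analysis

### A. Bounding the Coherent Gain

Let $m=2nN$. For fixed $\omega$, the stacked and rescaled received signal is
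$$Y=\sum_kV_k+Z,\qquad V_k=\varphi_k(x_k)\in\mathbb R^m,\quad Z\sim\mathcal N(0,I_m).\tag{2}$$
On average over $\omega$, we have $\sum_k\mathbb E\|V_k\|^2\le m\mathcal E$. The converse uses nothing else about the channel.

For independent $V$ and $W$, write
$$\ell(V;W)=I(V;V+W)=h(V+W)-h(W).$$
For $\mathcal E\ge3$, put $\eta=\sqrt{\log\mathcal E\,\log\log\mathcal E}$, which is $o(\log\mathcal E)$.

**Lemma 2 (Dependent versus independent sums).** Let $V_1,\dots,V_K\in\mathbb R^m$ have any joint distribution with $\sum_k\mathbb E\|V_k\|^2\le m\mathcal E$, where $\mathcal E\ge\max\{K,3\}$. Let $V_1^\circ,\dots,V_K^\circ$ be independent with the same marginals. Let $\mathcal A$ contain each index independently with probability $q\in(0,1]$, and define
$$f(q)=\mathbb E_{\mathcal A}\ \ell\Big(\sum_{k\in\mathcal A}V_k^\circ;Z\Big).$$
Then
$$\ell\Big(\sum_kV_k;Z\Big)\le f(q)+\frac m2\log\frac{\mathcal E}q+Cm\eta.\tag{3}$$

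*Proof:* See Appendix B. ∎

If all $V_k$ equal one standard Gaussian vector and $\mathcal E=K$, then (3) is tight up to its last term for every $q\ge1/K$. The lemma is related to Hochman's inverse theorem for entropy in $\mathbb R^m$ [12], in which repeated convolution saturates a subspace at each scale. That theorem treats a fixed dimension, whereas we need an error term linear in $m$.

### B. Aggregation Error Analysis

**Proposition 2.** Every scheme has $\delta\ge2/(9K)$. If $\mathcal E\ge3$, then
$$D\log(1/\delta)\le m\log\mathcal E+C(m+D)\eta,\tag{4}$$
and, when $D>m$,
$$2(D-m)\log(1/\delta)\le m\log\mathcal E+C(m+D)\eta.\tag{5}$$
These bounds hold even if $\delta$ is the supremum over identically distributed updates only.

*Proof:* Draw $\theta$ uniformly from $[-1,1]^D$, and let the updates have independent $\pm1$ coordinates with mean vector $\theta$. Even with all updates observed, the Bayes risk per coordinate is $2/(3(K+2))$. This gives the first claim.

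For (4) and (5), we draw a common distribution of the updates at random, in such a way that each $x_k$ is marginally uniform on the cube. In each case, Markov's inequality lets us fix $\omega$ such that
$$\sum_k\mathbb E\|V_k\|^2\le3m\mathcal E,\qquad\mathbb E\|\hat\mu-\mu\|^2\le3D\delta.$$
Let $f$ be the function in Lemma 2 for uniform inputs.

*1) Proof of (4).* Let $\theta$ be uniform on the cube. Each device independently holds $\theta$ with probability $1/2$, and a fresh uniform vector otherwise. Let $\mathcal L$ record these choices.

Since $\mu=\theta/2$, the estimate $2\hat\mu$ of $\theta$ has error at most $12\delta$ per coordinate. The Gaussian maximum-entropy bound gives $I(\theta;Y|\mathcal L)\ge\frac D2\log(1/\delta)-CD$. Also, $h(Y|\theta,\mathcal L)=h(Z)+f(1/2)$. Thus
$$h(Y|\mathcal L)-h(Z)\ge\tfrac D2\log(1/\delta)+f(1/2)-CD.$$
Apply Lemma 2 with $q=1/2$ for each value of $\mathcal L$. The term $f(1/2)$ cancels, and (4) follows.

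*2) The distribution for (5).* Let $L=\lceil e^\eta\rceil$. We may assume $\delta\le1/L$, since otherwise (5) is immediate. Let $M$ be the largest power of $L$ with $LM\delta\le1$. Then $1/(L^2\delta)<M\le5K$.

Draw independent uniform vectors $\theta,\theta_1,\dots,\theta_M$. Each device holds $\theta$ with probability $1/2$. Otherwise it joins a uniformly random *cell* $b\in\{1,\dots,M\}$, where it holds either $\theta_b$ or a fresh uniform vector, with equal probability. Let $\mathcal L$ record all these choices. Given $\theta,\theta_1,\dots,\theta_M$, the updates are i.i.d. with mean
$$\mu=\frac\theta2+\frac1{4M}\sum_b\theta_b.$$
Hence $2\hat\mu$ estimates $\theta$ with error at most $C/M$ per coordinate, and
$$I(\theta;Y|\mathcal L)\ge\tfrac D2\log M-CD.\tag{6}$$

Split $Z=\sum_bZ_b$ with independent $Z_b\sim\mathcal N(0,I/M)$. Let $X_b$ be $Z_b$ plus the signals of cell $b$. Let $\zeta_b$ consist of $\theta_b$, $Z_b$ and the fresh inputs in that cell. Define
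$$H(j)=h(X_1+\dots+X_j\,|\,\mathcal L).$$
Then $H(M)=h(Y|\theta,\mathcal L)$. Keeping only the fresh inputs of cell 1, and using that weaker noise increases mutual information, we get
$$H(1)\ge h(Z)-\tfrac m2\log M+f\big(1/(4M)\big).\tag{7}$$

*3) Entropy growth across cells.* Let $j<M$ be a power of $L$, and put $e=4M(\hat\mu-\mu)$. For a set $\mathcal J$ of $Lj$ cells, define
$$e_{\mathcal J}=\mathbb E[e\,|\,\zeta_{\mathcal J},\theta,\mathcal L]-\mathbb E[e\,|\,\theta,\mathcal L].$$
The $\zeta_b$ are independent given $(\theta,\mathcal L)$. So $M/(Lj)$ disjoint sets give projections of $e$ onto mutually orthogonal subspaces of square-integrable random vectors. These projections have equal second moments, by symmetry of the cells. Bessel's inequality yields
$$\mathbb E\|e_{\mathcal J}\|^2\le\frac{Lj}M\cdot48M^2D\delta\le48jD.$$

Take $\mathcal J=\{1,\dots,Lj\}$. The decoder depends on $\zeta_{\mathcal J}$ only through $\sum_{b\in\mathcal J}X_b$. Therefore $e_{\mathcal J}+\sum_{b\in\mathcal J}\theta_b$ is a function of $(\sum_{b\in\mathcal J}X_b,\theta,\mathcal L)$. It estimates $\Theta=\sum_{j<b\le Lj}\theta_b$ with error at most $Cj$ per coordinate. The entropy power inequality gives $h(\Theta)\ge\frac D2\log((L-1)j)$. Consequently,
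$$H(Lj)-H(j)=I\Big(\zeta_{j+1},\dots,\zeta_{Lj};\sum_{b\in\mathcal J}X_b\,\Big|\,\theta,\mathcal L\Big)\ge\tfrac D2\log L-CD.$$
There are at most $\log(5K)/\log L\le C\eta$ values of $j$, so
$$H(M)-H(1)\ge\tfrac D2\log M-CD\eta.\tag{8}$$

*4) Proof of (5).* Adding (6)–(8) gives
$$h(Y|\mathcal L)-h(Z)\ge\big(D-\tfrac m2\big)\log M+f\big(1/(4M)\big)-CD\eta.$$
By Lemma 2 with $q=1/(4M)$, the left side is at most $f(1/(4M))+\frac m2\log(M\mathcal E)+Cm\eta$. Hence
$$(D-m)\log M\le\tfrac m2\log\mathcal E+C(m+D)\eta.$$
Since $\log M\ge\log(1/\delta)-C\eta$, this proves (5). ∎

### C. The Optimal Tradeoff

For $D\ge2Sn$ we have $m/D\le N/S$. Propositions 1 and 2 therefore give the main result.

**Theorem 1.** Let Assumption 1 hold, and let $K\ge1$, $P\ge1$ and $\epsilon>0$.

(i) If $D\le2Nn$, then $2/(9K)\le\delta^\star\le C/K$.

(ii) Fix $S>N$. For every channel law, every $n$ and every $D\ge2Sn$,
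$$\delta^\star\ge c\Big(\frac1K+(KP)^{-\gamma_N(S)-\epsilon}\Big),\qquad\gamma_N(S)=\min\Big\{\frac NS,\ \frac N{2(S-N)}\Big\}.$$
The constant $c$ depends only on $S/N$ and $\epsilon$.

(iii) Fix $S>N$, and suppose that the law has $N$ clusters, as it always does when $N=1$. For $n\ge n_0$ and $D\le2Sn$,
$$\delta^\star\le C\Big(\frac1K+(KP)^{-\gamma_N(S)+\epsilon}\Big).$$

For fixed $P$, this is (1). In particular, on every channel satisfying Assumption 1, error $K^{-1+o(1)}$ is attainable if and only if $S\le N$.

The theorem also prices additional segments in transmit power. Let $P=K^a$ with $a\ge0$, and let the channel have $N$ clusters. With long blocks, error $K^{-1+o(1)}$ is attainable if and only if
$$S\le N\min\Big\{1+a,\ \frac{3+a}2\Big\}.$$
The cut-set bound, $D\log(1/\delta)\le m\log(1+K^2P)+CD$, would allow $S\le N(2+a)$.

## V. Performance Comparison

Table I evaluates the proved exponents at a fixed SNR. Its first row covers receivers that are affine in the received signal, such as beamforming followed by fixed scaling. Given $\omega$, the output of such a receiver lies in an affine space of dimension at most $m$. Giving all devices the same uniform input then shows that $\delta\ge(1-N/S)/3$.

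**Table I.** Exponent $\gamma$ in $K^{-\gamma}$, for $N=2$.

| | $S=2$ | $S=3$ | $S=4$ | $S=6$ | $S=10$ |
|---|---|---|---|---|---|
| Best affine receiver | 1 | 0 | 0 | 0 | 0 |
| Proposition 1, any channel | 1 | 1/2 | 1/4 | 1/8 | 1/16 |
| Optimum with $N$ clusters, and converse for all channels | 1 | 2/3 | 1/2 | 1/4 | 1/8 |
| Cut-set bound with the $1/K$ floor | 1 | 1 | 1 | 2/3 | 2/5 |

Nonlinear reception is thus necessary beyond $S=N$. As $S$ grows, the cut-set bound overestimates the optimal exponent on $N$-cluster channels by a factor tending to four.

## VI. Conclusion

At a fixed SNR, an $N$-antenna server can shorten OTA aggregation by a factor of exactly $N$ while keeping the $1/K$ error rate. Further reductions are possible through modulo superposition, and (1) gives their optimal cost for single-antenna servers and for channels with $N$ spatial clusters. The results concern one round with worst-case update distributions. The exact exponent for Rayleigh fading with $S>N\ge2$ remains open, and lies between $\gamma_1(S)$ and $\gamma_N(S)$.

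## Appendix A: Proof of Lemma 1

We take $c\le1$, so $t\le1$. Let $w=\lceil\sqrt{K_0}\rceil$. Draw the entries of $G$ independently, uniformly on $[0,t/w]$ in the first $d_0$ columns and on $[0,1]$ in the others.

Given $v=(v_0,v_1)$ with $\|v\|_\infty\le4K_0$, round $v_0/w$ toward zero to an integer vector $z$, and set $v'=(wz,v_1)$. There are at most $CK_0^{d_0/2+d_1}$ such vectors $v'$. If $\operatorname{dist}_\infty(Gv,\mathbb Z^p)\le2t$, then
$$\operatorname{dist}_\infty(Gv',\mathbb Z^p)\le(d_0+2)t.\tag{9}$$

If $v_1\ne0$, then $Gv'$ is uniform modulo 1, and (9) has probability at most $Ct^p$. If $v_1=0$ and $\|z\|_\infty=\rho\ge1$, each coordinate of $Gv'$ contains an independent summand uniform on an interval of length $\rho t$. Then (9) has probability at most $C(t^p+\rho^{-p})$.

The probability that (9) holds for some $v'$ with $v_1\neq0$ or $\|z\|_\infty\ge\rho_0$ is therefore at most
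$$CK_0^{d_0/2+d_1}t^p+C\sum_{\rho\ge\rho_0}\rho^{d_0-1-p}.$$
Since $d_0<p$, this is less than 1 for small $c$ and a large constant $\rho_0$. For any $G$ outside this event, (9) forces $v_1=0$ and $\|v_0\|_\infty\le\rho_0w$. ∎

## Appendix B: Proof of Lemma 2

We assign an effective dimension $r_t$ to each number $t$ of summands. We then show that $r_t$ bounds from below the entropy growth of independent sums, and bounds from above the information in one scale of the dependent sum.

Several ingredients come from earlier work. The sum inequalities are standard in entropic sumset theory [13]. The choice of noise covariance resembles the fixed-point equation of Guo and Verdú [14] and Eldan's measure decomposition [15]. Extracting a linear term by a polynomial inequality is Pisier's device [16], and the sampling step is Maurey's [17].

### 1) Preliminaries

We use four elementary facts:
$$\ell(V;W+W')\le\ell(V;W),\tag{10}$$
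$$\ell(V+V';W)=\ell(V;W)+\ell(V';V+W),\tag{11}$$
$$\ell(V+V';W+W')\le\ell(V;W)+\ell(V';W'),\tag{12}$$
$$\ell(V;\sigma Z)\le\tfrac m2\log\big(1+\mathbb E\|V\|^2/(m\sigma^2)\big).\tag{13}$$
All variables are independent, except that $V$ and $V'$ may be dependent in (12). That inequality holds because its left side is at most $I(V,V';V+W,V'+W')$, the information across two parallel channels.

We also use the I-MMSE identity [18], [19]. For $V$ with finite second moment and $\Lambda\succ0$,
$$\nabla_\Lambda\, I(V;\Lambda^{1/2}V+Z)=\tfrac12\,\mathbb E\operatorname{Cov}(V\,|\,\Lambda^{1/2}V+Z).\tag{14}$$

Stacking independent copies of the tuple $(V_1,\dots,V_K)$ multiplies every term of (3) by the number of copies. We may therefore assume $m\ge K^2$.

Put $P=\mathcal E/K\ge1$ and $\lambda=\lceil\log\mathcal E\rceil$. In this appendix, let $L=4\lceil e^{\eta/2}\rceil^2$, so that $\sqrt L$ is an even integer. Write $V_\Sigma=\sum_kV_k$. Since $\mathbb E\|V_\Sigma\|^2\le mK\mathcal E$, (13) proves the lemma when $\mathcal E$ is bounded or $qK<L^3$. So we assume
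$$qK\ge L^3,\qquad\lambda^{10}\le L\le\mathcal E.$$

Let $V=\varepsilon V^\circ_\kappa$, with an independent uniform sign $\varepsilon$ and uniform index $\kappa$. Then $V$ is symmetric and $\mathbb E\|V\|^2\le mP$. Let $T_i$ be the sum of $i$ independent copies of $V$, and let $F(i)=\ell(T_i;Z)$.

### 2) The effective dimension

Fix an integer $1\le t\le K$, and put $j=\lambda t$. Let $\Lambda\succ0$ minimize
$$j\,I(V;\Lambda^{1/2}V+Z)+\tfrac12(\operatorname{tr}\Lambda-\log\det\Lambda).$$
A minimizer exists, because the second term diverges when an eigenvalue tends to $0$ or $\infty$. Let $\iota$ be the mutual information at the minimizer, and let $\mathbf M$ be the expected conditional covariance there. By (14),
$$\Lambda^{-1}=I+j\mathbf M.\tag{15}$$
In particular, $\Lambda\preceq I$. At $I/(jP)$, the objective is at most $m+\frac m2\log(jP)\le2m\lambda$. Its second term is always positive, so
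$$\iota\le2m/t.\tag{16}$$
Define $r_t=\operatorname{tr}(I-\Lambda)\in[0,m]$.

### 3) Growth of independent sums

We prove that
$$F(Lt)-F(t)\ge\tfrac{r_t}2\log L-Cm\log\lambda.\tag{17}$$

Write $X=\Lambda^{1/2}V$ and $\tilde T_i=\Lambda^{1/2}T_i$. By (15),
$$\mathbb E\operatorname{Cov}(X\,|\,X+Z)=(I-\Lambda)/j.$$
Increasing the noise covariance from $I$ to $\Lambda^{-1}$, and using (10), (11) and (16), gives
$$F(Lt)-F(t)\ge\ell(\tilde T_{Lt};Z)-\ell(\tilde T_t;Z)\ge\ell(\tilde T_{Lt};Z)-2m.\tag{18}$$

Fix $\sigma\in[1,\sqrt L]$ and an independent standard Gaussian vector $\xi$. Define
$$Y_i=\tilde T_i+\sigma\xi,\qquad\rho_i=\mathbb E[\xi\,|\,Y_i],\qquad R_i=\mathbb E[\rho_i\rho_i^{\mathsf T}].$$
Since $\xi\to Y_i\to Y_{i+1}$ is a Markov chain, $I\succeq R_i\succeq R_{i+1}\succeq0$.

*a) A perturbation correlated with the noise.* For $|\tau|\le1/2$, let $\xi_\tau=\tau\xi+\sqrt{1-\tau^2}\,\xi'$ with a fresh standard Gaussian $\xi'$. Take a fresh copy $X$ and put $U=X+\xi_\tau$. Draw $X'$ from the conditional law of $X$ given $U$, and let $\Delta=X'-X$.

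Each of $\pm X$ and $\pm X'$ has the law of $X$. Moreover,
$$\mathbb E\|\Delta\|^2\le2m/j,\qquad I(\Delta;\xi)\le I(X,X';\xi_\tau)=I(X';U|X)\le\iota.\tag{19}$$

Let $p_i$ be the density of $Y_i$. For all $y$ and $v$,
$$\frac{p_i(y-v)}{p_i(y)}=\mathbb E\Big[\exp\Big(\frac{\langle\xi,v\rangle}\sigma-\frac{\|v\|^2}{2\sigma^2}\Big)\,\Big|\,Y_i=y\Big].$$
Jensen's inequality and the nonnegativity of relative entropy give
$$h(Y_i-\Delta)\le-\mathbb E\log p_i(Y_i-\Delta)\le h(Y_i)-\frac{\mathbb E\langle\rho_i,\Delta\rangle}\sigma+\frac m{j\sigma^2}.$$
Put $a_i=I(\Delta;Y_i)$ and $b_i=I(\Delta;Y_i-\Delta)$. Because $h(Y_i|\Delta)=h(Y_i-\Delta|\Delta)$, we obtain
$$\frac{\mathbb E\langle\rho_i,\Delta\rangle}\sigma\le a_i-b_i+\frac m{j\sigma^2}.\tag{20}$$

*b) Further summands hide the perturbation.* Let $\nu=\sqrt L\,t$, and let $W$ be an independent copy of $\tilde T_\nu+Z/\sqrt j$. Split $W$ into two i.i.d. halves. Apply (12), then (10) and (11), and then (13):
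$$\ell(\Delta;W)\le2\,\ell\big(X;\tilde T_{\nu/2}+Z/\sqrt{2j}\big)\le\frac4\nu\,\ell\big(\tilde T_{\nu/2};Z/\sqrt{2j}\big)\le\frac{Cm\lambda}\nu.$$
The vectors $Y_i-\Delta$ and $\Delta+W$ are independent given $\Delta$, and their sum is $Y_i+W$. Hence
$$I(\Delta;Y_i+W)\le b_i+Cm\lambda/\nu.\tag{21}$$

The pair $(\Delta,Y_i+W)$ has the law of $(\Delta,Y_{i+\nu}+Z/\sqrt j)$. Adding $Z/\sqrt j$ does not decrease $h(Y_{i+\nu})$. Given $\Delta$, the vector $Y_{i+\nu}$ still has an independent Gaussian summand of variance at least $3\sigma^2/4$ per coordinate. By (10) and (13), the addition therefore increases $h(Y_{i+\nu}|\Delta)$ by at most $m/(j\sigma^2)$. Thus
$$I(\Delta;Y_i+W)\ge a_{i+\nu}-m/(j\sigma^2).\tag{22}$$

Combining (20)–(22), and repeating the argument for $-\Delta$, gives
$$|\mathbb E\langle\rho_i,\Delta\rangle|\le\sigma(a_i-a_{i+\nu})+\frac{C\sigma m\lambda}\nu+\frac{2m}{j\sigma}.$$
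Let $\phi(\tau)$ be the average of $\mathbb E\langle\rho_i,\Delta\rangle$ over $i=0,\nu,\dots,(\sqrt L-1)\nu$. The first term telescopes, and $a_0\le2m/t$ by (16) and (19). Therefore
$$\sup_{|\tau|\le1/2}|\phi(\tau)|\le\frac{Cm}j\,\beta,\qquad\beta=\frac{\sigma\lambda^2}{\sqrt L}+\frac1\sigma.\tag{23}$$

*c) Extracting the linear term.* Let $u(\xi)$ be the average of $\mathbb E[\rho_i|\xi]$ over the same indices, and let $v(\xi_\tau)=\mathbb E[\Delta|\xi_\tau]$. Neither function depends on $\tau$, and $\phi(\tau)=\mathbb E\langle u(\xi),v(\xi_\tau)\rangle$. Expanding in Hermite polynomials gives
$$\phi(\tau)=\sum_{d\ge0}c_d\tau^d,\qquad\sum_d|c_d|\le\big(\mathbb E\|u\|^2\,\mathbb E\|v\|^2\big)^{1/2}\le2m.$$

We have $\mathbb E[\rho_i\xi^{\mathsf T}]=R_i$. By the orthogonality principle,
$$\mathbb E[\Delta\xi_\tau^{\mathsf T}]=\mathbb E\big[(\mathbb E[X|U]-X)(U-X)^{\mathsf T}\big]=(I-\Lambda)/j.$$
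So $c_1$ is the average of $\operatorname{tr}(R_i(I-\Lambda))/j$, which is at least $\operatorname{tr}(R_{Lt}(I-\Lambda))/j$.

Truncate the series at degree $C\lambda$. Since $j\sigma\le\mathcal E^3$, the remainder on $[-\frac12,\frac12]$ is at most $m/(j\sigma)$. Bernstein's inequality states that a polynomial $g$ of degree $d$ satisfies $|g'(0)|\le2d\sup_{|\tau|\le1/2}|g(\tau)|$. Together with (23), it yields
$$\operatorname{tr}\big(R_{Lt}(I-\Lambda)\big)\le Cm\lambda\beta.$$
It follows that
$$m-\operatorname{tr}R_{Lt}\ge\operatorname{tr}\big((I-R_{Lt})(I-\Lambda)\big)\ge r_t-Cm\lambda\beta.$$

*d) Integration over the noise level.* The minimum mean-squared error of $\tilde T_{Lt}$ given $Y_{Lt}$ is $\sigma^2(m-\operatorname{tr}R_{Lt})$. By (14),
$$\ell(\tilde T_{Lt};Z)=\int_1^\infty(m-\operatorname{tr}R_{Lt})\frac{d\sigma}\sigma\ge\int_\lambda^{\sqrt L/\lambda^3}(r_t-Cm\lambda\beta)\frac{d\sigma}\sigma\ge r_t\log\frac{\sqrt L}{\lambda^4}-Cm.$$
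With (18), this proves (17).

### 4) One scale of the dependent sum

Let $J(s)=\ell(V_\Sigma;\sqrt sZ)$ and $s_t=K\mathcal E/t$. We prove that
$$J(s_t)-J(Ls_t)\le\tfrac{r_t}2\log L+Cm.\tag{24}$$

Let $\mathcal U$ be spanned by the eigenvectors of $\Lambda$ with eigenvalue below $1/\lambda$. Its dimension $a$ satisfies $a\le r_t+m/\lambda$. Let $\Pi$ be the orthogonal projection onto $\mathcal U^\perp$.

Put $U_k=\Lambda^{1/2}V_k+Z_k$ with independent standard Gaussian $Z_k$, and let $\hat V_k=\mathbb E[V_k|U_k]$. Conditioning on $(\kappa,\varepsilon)$ in the definitions of $\iota$ and $\mathbf M$ shows that
$$\frac1K\sum_kI(V_k;U_k)\le\iota,\qquad\frac1K\sum_k\mathbb E\operatorname{Cov}(V_k|U_k)\preceq\mathbf M\preceq\Lambda^{-1}/j.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\Big\|\Pi\sum_k(V_k-\hat V_k)\Big\|^2\le mK^2\lambda/j\le ms_t.$$

Sample $t$ independent uniform indices $\kappa_i$. Let $\Xi=(\kappa_i,U_{\kappa_i})_{i\le t}$ and $\hat V=\frac Kt\sum_i\hat V_{\kappa_i}$. Then
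$$I(V_\Sigma;\Xi)\le t\iota\le2m,\qquad\mathbb E\Big\|\hat V-\sum_k\hat V_k\Big\|^2\le ms_t.$$

Write $s=s_t$, $Y=V_\Sigma+\sqrt sZ$ and $Y'=Y+\sqrt{(L-1)s}\,Z'$, with fresh standard Gaussian noises. Since $\Xi$ and $(Y,Y')$ are independent given $V_\Sigma$,
$$J(s)-J(Ls)=I(V_\Sigma;Y|Y')\le2m+h(Y|Y',\Xi)-\tfrac m2\log\big(2\pi es(1-1/L)\big).$$
On $\mathcal U$, predict $Y$ by $Y'$, with squared error at most $aLs$. On $\mathcal U^\perp$, predict it by $\hat V$, with squared error at most $5ms$. The maximum-entropy bound gives
$$h(Y|Y',\Xi)\le\tfrac m2\log(2\pi es)+\tfrac a2\log L+Cm.$$
Since $\log L\le\lambda$, (24) follows.

### 5) Summing over scales

Let $j_0$ be the largest power of $L$ not exceeding $qK/L^2$. Then $j_0\ge L$. Combine (17) and (24), and sum over $t=1,L,\dots,j_0/L$. Both sides telescope. There are at most $\lambda/\log L$ terms, and $J(Ls_1)\le m$ by (13). Hence
$$J(s_{j_0/L})\le F(j_0)+Cm\eta.$$
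For $s\ge1$ we have $J(1)\le J(s)+\frac m2\log s$, since added noise increases entropy. Also, $1\le s_{j_0/L}\le L^4\mathcal E/q$. Therefore
$$\ell(V_\Sigma;Z)\le F(j_0)+\tfrac m2\log(\mathcal E/q)+Cm\eta.\tag{25}$$

### 6) Removing the signs and repeated indices

It remains to show that $F(j_0)\le f(q)+Cm\eta$. Let $T_i^+$ be a sum of $i$ independent copies of $V_\kappa^\circ$, and put $F_+(i)=\ell(T_i^+;Z)$. Write $W_{\mathcal A}=\sum_{k\in\mathcal A}V^\circ_k$. Independence of the $V_k^\circ$ gives
$$q\sum_k\mathbb E_{\mathcal A}\,\ell(V^\circ_k;W_{\mathcal A\setminus\{k\}}+Z)=\mathbb E_{\mathcal A}\sum_{k\in\mathcal A}I(V_k^\circ;W_{\mathcal A}+Z)\le f(q).\tag{26}$$

For $i\le K$, the indices drawn in $T_i^+$ have entropy at most $K\log K\le m$. Condition on them and add an independent copy of $W_{\mathcal A}$, which can only increase the entropy. By (10), (11) and (26), each of the $i$ summands contributes at most $f(q)/(qK)$ on average beyond $W_{\mathcal A}$. Thus
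$$F_+(i)\le m+f(q)\Big(1+\frac i{qK}\Big).$$
Since $f(q)\le Cm\lambda$ by (13), we conclude that
$$F_+(i)\le f(q)+Cm\le Cm\lambda\qquad\text{for }i\le Lj_0.\tag{27}$$
By the pigeonhole principle, some $i\in\{j_0,2j_0,4j_0,\dots\}$ with $2i\le Lj_0$ satisfies
$$F_+(2i)-F_+(i)\le Cm\lambda/\log L\le Cm\eta.\tag{28}$$

Let $A_1,A_2,A_3$ be independent copies of $T_i^++Z$. The entropic Ruzsa triangle inequality [13] reads
$$h(A_1-A_2)+h(A_3)\le h(A_1+A_3,A_2+A_3)\le2h(A_1+A_2).$$
Here $h(A_1+A_2)\le h(Z)+F_+(2i)+m/2$.

The signs in $T_{j_0}$ have entropy at most $m$. Given the signs, $T_{j_0}+Z$ can be completed to a copy of $A_1-A_2$ by adding independent terms. Using (27) and (28), we obtain
$$F(j_0)\le2F_+(2i)-F_+(i)+2m\le f(q)+Cm\eta.$$
Substituting this into (25) proves (3). ∎
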